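# A note on dominating the maximum likelihood estimator of a bivariate covariance matrix

Claude

*Autonomous unpublished manuscript*

### Abstract

Rajaratnam and Vincenzi proposed four modifications of Stein's covariance estimator for centered bivariate normal samples of size $n\ge2$, and stated that each dominates the maximum likelihood estimator (MLE) under Stein's loss. We give a short proof of this result, with strict inequality, starting from the Wishart density. A single sign argument covers the first three estimators. For the fourth, the case $n\ge3$ reduces to one quadratic polynomial with negative discriminant. When $n=2$, the pointwise comparison of risk estimates invoked in the original argument is false for this estimator, and we replace it by a linear bound in expectation. We also shorten the proof of the accompanying criterion for boundedness of the risk estimate near a single tie between sample eigenvalues.

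**Keywords:** Covariance estimation; Stein's loss; Dominance; Unbiased estimator of risk

## 1. Introduction

Many multivariate procedures depend on an estimate of a covariance matrix. In small normal samples the MLE is a poor choice, because its eigenvalues tend to be too dispersed. Stein (1975, 1986) addressed this problem by deriving an unbiased estimator of risk and minimizing its derivative-free part. After isotonization, his estimator performs well numerically (Lin and Perlman, 1985), but it is hard to analyze (Rajaratnam and Vincenzi, 2016b).

Orthogonally invariant estimators with proven dominance properties were obtained by Takemura (1984), Dey and Srinivasan (1985), Perron (1992), and Sheena and Takemura (1992), among others. Rajaratnam and Vincenzi (2016a), hereafter RV, built four bivariate estimators directly from Stein's. Their main result, Proposition 2, states that under Stein's loss none of the four has greater risk than the MLE, for any centered bivariate normal population with nonsingular covariance and any $n\ge2$.

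For the first estimator, RV compute the unbiased estimator of risk, differentiate it, and locate the zeros of the derivative. For the other three, they assert that the risk estimate lies below that of the MLE everywhere and omit the verification. This assertion fails for the fourth estimator when $n=2$. We know of no other proof of the full proposition.

The proof given here avoids a piece-by-piece study of four risk estimates. The first three estimators are treated together, by writing the estimated risk difference as a sum of three terms of evident sign. For the fourth, we never need the points at which its formula changes, and all $n\ge3$ are covered by one numerical quadratic. The case $n=2$ follows from the same integration by parts that yields Stein's identity.

Several ingredients are classical. The risk identity is Stein's (see also Haff, 1979), and its derivation from the eigenvalue density follows the approach of Sheena (1995). The sign argument uses the convexity behind Stein's minimization, and Perron (1992) gives dominance conditions in a similar spirit. We expand the fourth estimator around the constant weights $1/(n\pm1)$ of Stein and of Dey and Srinivasan (1985). The third estimator is an order-preserving correction of those weights, a type of improvement studied by Sheena and Takemura (1992).

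Section 2 sets out the framework. Section 3 discusses boundedness and gives the sign argument, and Section 4 proves the main result. Section 5 concludes. Two short appendices contain the remaining proofs.

## 2. Stein's unbiased estimator of risk

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite and $n\ge p\ge2$. Write
$$S=\sum_{i=1}^n\mathbf X_i\mathbf X_i^t=H\operatorname{diag}(l_1,\dots,l_p)H^t,$$
where $H$ is orthogonal and $\mathbf l=(l_1,\dots,l_p)$ belongs to $D_p=\{l_1\ge\dots\ge l_p>0\}$. We consider estimators
$$\widehat\Sigma=H\operatorname{diag}\big(l_1\psi_1(\mathbf l),\dots,l_p\psi_p(\mathbf l)\big)H^t$$
with positive weights $\psi_j$. The MLE $\widehat\Sigma^{\rm ml}=S/n$ corresponds to $\psi_j=1/n$. The risk under Stein's loss is
$$R(\widehat\Sigma,\Sigma)=\mathbb E\big[\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p\big].$$
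Up to an additive constant depending on $p$ and $n$, Stein's estimator of this risk is $F=\sum_j\sigma_j$, where
$$\sigma_j=\Big(n-p+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}\Big)\psi_j+2l_j\frac{\partial\psi_j}{\partial l_j}-\ln\psi_j. \tag{1}$$

### 2.1. The risk difference for $p=2$

For $p=2$, set
$$x=\frac{l_2}{l_1},\qquad w=\frac{1+x}{1-x},\qquad m_1=n+1,\qquad m_2=n-1.$$
Almost surely $0<x<1$, and hence $w>1$. If $\psi_1$ and $\psi_2$ are positive Lipschitz functions of $x\in[0,1]$, then
$$R(\widehat\Sigma,\Sigma)-R(\widehat\Sigma^{\rm ml},\Sigma)=\mathbb E[\Delta(x)], \tag{2}$$
where
$$\Delta=(n+w)\psi_1+(n-w)\psi_2-2-\ln(n^2\psi_1\psi_2)+2x(\psi_2-\psi_1)'. \tag{3}$$
Moreover, every nonnegative Lipschitz function $g$ on $[0,1]$ satisfies
$$\mathbb E\big[(n-w)g(x)+2xg'(x)\big]\ge0. \tag{4}$$
Appendix A derives both (2) and (4) from one integration by parts. Pointwise statements about $\Delta$ below refer to the points of $(0,1)$ at which the weights are differentiable. The remaining points have probability zero.

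## 3. Boundedness and sign of the unbiased estimator of risk

We begin with the behavior of $F$ near a tie, which is the subject of Proposition 1 of RV. The dominance proof does not depend on it. Limits are taken through points of $D_p$ with distinct coordinates.

**Proposition 1.** *Let $\tilde{\mathbf l}\in D_p$ have exactly one tie, $\tilde l_j=\tilde l_{j+1}$, and let all the $\psi_i$ be positive and differentiable on $D_p$, ties included. Then $\limsup_{\mathbf l\to\tilde{\mathbf l}}\sigma_j=+\infty$. Suppose also that the $\psi_i$ and their first derivatives are bounded, and put*
$$Q=\frac{l_j\psi_j-l_{j+1}\psi_{j+1}}{l_j-l_{j+1}}.$$
*Then $F-2Q$ is bounded near $\tilde{\mathbf l}$. In particular, $F$ is bounded (or bounded above) near $\tilde{\mathbf l}$ if and only if $Q$ is.*

**Proof.** See Appendix B. $\square$

Condition (29) of RV is printed as $\limsup Q<\infty$. For two-sided boundedness it must be read with $|Q|$: the weights $\psi_j=1/m_j$ for $p=2$ give $Q\to-\infty$, and hence $F\to-\infty$. The two readings agree for order-preserving estimators, since then $Q\ge0$.

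We now take $p=2$ and turn to the sign of $\Delta$. Eq. (3) can be rewritten as
$$\Delta=-\int_{\psi_1}^{1/n}\Big(w+n-\frac1t\Big)dt-\int_{1/n}^{\psi_2}\Big(w-n+\frac1t\Big)dt+2x(\psi_2-\psi_1)'. \tag{5}$$
For $1/m_1\le t\le1/m_2$ we have $|n-1/t|\le1<w$, so both integrands are positive. Therefore $\Delta<0$ whenever, on $(0,1)$,
$$\frac1{m_1}\le\psi_1<\frac1n<\psi_2\le\frac1{m_2}\qquad\text{and}\qquad\psi_2-\psi_1\ \text{is nonincreasing}. \tag{6}$$

## 4. Four estimators dominating the MLE

For $p=2$, Stein's isotonized weights are
$$\psi_1^{\rm iso}=\frac{1+x}{2n},\qquad\psi_2^{\rm iso}=\frac{1+x}{2nx}.$$
As $x$ increases to $1$, the former increases to $1/n$ and the latter decreases to $1/n$.

Let $x_n=(\sqrt n-1)/(\sqrt n+1)$ and $y_+=\max\{y,0\}$. The estimators $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}$ of RV have weights
$$\psi_j^{(k)}=\frac{1-\tau_k}{m_j}+\frac{\tau_k}{n},\qquad\tau_1=x,\qquad\tau_2=\frac{(x-x_n)_+}{1-x_n}. \tag{7}$$
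The estimators $\widehat\Sigma^{(3)}$ and $\widehat\Sigma^{(4)}$ have weights
$$\psi_1^{(3)}=\max\Big\{\frac1{m_1},\ \psi_1^{\rm iso}\Big\},\qquad\psi_2^{(3)}=\min\Big\{\frac1{m_2},\ \psi_2^{\rm iso}\Big\}, \tag{8}$$
$$\psi_1^{(4)}=\max\Big\{\frac1{m_1}-\frac{2x}{m_1^2},\ \psi_1^{\rm iso}\Big\},\qquad\psi_2^{(4)}=\min\Big\{\frac1{m_2}+\frac{2x}{m_2^2},\ \psi_2^{\rm iso}\Big\}. \tag{9}$$
In each maximum or minimum the two entries cross once. The first entry (the *linear branch*) is selected before the crossing, and the second (the *isotonized branch*) after it. Thus (7)–(9) are Eqs. (33) and (36)–(40) of RV. All these weights are positive and Lipschitz on $[0,1]$.

### 4.1. The first three estimators

For $k=1,2,3$, the weight $\psi_1^{(k)}$ is nondecreasing from $1/m_1$ to $1/n$, and $\psi_2^{(k)}$ is nonincreasing from $1/m_2$ to $1/n$. Neither reaches $1/n$ before $x=1$. Hence (6) holds and $\Delta<0$.

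### 4.2. The fourth estimator

Both equations $\psi_j^{\rm iso}=1/m_j$ have the solution $x^*=(n-1)/(n+1)$. For $x>x^*$ the fourth estimator coincides with the third, so $\Delta<0$ there. For $x<x^*$, (9) allows us to write
$$\psi_1^{(4)}=\frac{1-z_1}{m_1},\qquad\psi_2^{(4)}=\frac{1+z_2}{m_2},\qquad0\le z_j\le\frac{2x}{m_j}.$$
Here $z_j=2x/m_j$ on the linear branch, and $z_j'<0$ on the isotonized branch.

Put $\varepsilon=1/(n^2-1)$ and $h(y)=y-\ln(1+y)$. Substituting
$$w=1+\frac{2x}{1-x},\qquad\psi_2^{(4)}-\psi_1^{(4)}=2\varepsilon+\frac{z_1}{m_1}+\frac{z_2}{m_2}$$
into (3) gives
$$\Delta=-\ln(1+\varepsilon)-\frac{4\varepsilon x}{1-x}+B_1+B_2, \tag{10}$$
where
$$B_j=h\big((-1)^jz_j\big)-\frac{2xz_j}{m_j(1-x)}+\frac{2xz_j'}{m_j}.$$

For $y\ge-x$ we have
$$h(y)=\int_0^y\frac{t\,dt}{1+t}\le\frac{y^2}{2(1-x)}.$$
This applies to $y=z_2$, and also to $y=-z_1$ because $z_1\le2x/3$. Since $2x/m_j\ge z_j$, it follows that
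$$B_j\le\frac{2xz_j'}{m_j}-\frac{z_j^2}{2(1-x)}\le
\begin{cases}\dfrac{2x(2-3x)}{m_j^2(1-x)}&\text{on the linear branch},\\[2ex]0&\text{on the isotonized branch}.\end{cases} \tag{11}$$
Consequently, $\Delta<0$ if $x\ge2/3$ or if both weights are on their isotonized branches.

For $x<\min\{x^*,2/3\}$, the first bound in (11) is positive and so holds on either branch. Also $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2\ge5\varepsilon/6$, because $\varepsilon\le1/3$. On this interval, therefore,
$$\frac\Delta\varepsilon\le-\frac56+\frac{\kappa_nx(2-3x)-4x}{1-x},\qquad\kappa_n=4\,\frac{n^2+1}{n^2-1}. \tag{12}$$

*Case I: $n\ge3$.* Here $\kappa_n\le5$, and (12) yields
$$6(1-x)\frac\Delta\varepsilon\le-5+41x-90x^2<0,$$
since $41^2<4\cdot5\cdot90$. Thus $\Delta<0$ throughout $(0,1)$.

*Case II: $n=2$.* Now $x^*=\varepsilon=1/3$ and $\kappa_2=20/3$. At $x=1/4$ the weights (9) are $\max\{5/18,5/16\}$ and $\min\{3/2,5/4\}$, so both are already isotonized. Hence $\Delta<0$ for $x\ge1/4$. For $x<1/4$, (12) gives
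$$3\Delta\le-\frac56+\frac{28x/3-20x^2}{1-x}\le-\frac56+\frac{28}3x<\frac{28}9\Big(3x-\frac14\Big).$$
Apply (4) to $g(x)=(1/4-x)_+$. Since $n-w<1$, we obtain $\mathbb E[(1/4-3x)\mathbf 1_{\{x<1/4\}}]\ge0$. Therefore
$$3\,\mathbb E[\Delta]<\frac{28}9\,\mathbb E\Big[\Big(3x-\frac14\Big)\mathbf 1_{\{x<1/4\}}\Big]\le0.$$

In every case $\mathbb E[\Delta]<0$. By (2), we have proved Proposition 2 of RV with strict inequality.

**Proposition 2.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_2(0,\Sigma)$ vectors, and let $\widehat\Sigma^{(k)}$ be defined by (7)–(9). Under Stein's loss, for every $n\ge2$ and every positive definite $\Sigma$,*
$$R(\widehat\Sigma^{(k)},\Sigma)<R(\widehat\Sigma^{\rm ml},\Sigma),\qquad k=1,2,3,4.$$

The pointwise inequality $\Delta<0$ does fail in Case II. For $n=2$ and $x$ near $1/6$, both weights (9) are on their linear branches. At $x=1/6$ they equal $8/27$ and $4/3$, their difference has derivative $20/9$, and $w=7/5$. Eq. (3) then gives
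$$\Delta(1/6)=\frac{74}{135}-\ln\frac{128}{81}>0,$$
because $74/135>1/2$ and $(128/81)^2<e$. Since $\Delta$ is the difference between the values of $F$ for $\widehat\Sigma^{(4)}$ and for the MLE, this contradicts the assertion that precedes Proposition 2 in RV.

## 5. Conclusions

For centered bivariate normal samples and Stein's loss, the first three estimators of RV dominate the MLE for a common reason. Their weights move away from $1/n$ in the direction that lowers the derivative-free part of the risk estimate, and the gap between the weights never widens as the sample eigenvalues approach each other. The same argument applies to any Lipschitz weights satisfying (6).

For the fourth estimator the gap initially widens, and (11) bounds the cost. This cost is absorbed pointwise when $n\ge3$, but only on average when $n=2$. The latter case shows that a risk estimate exceeding that of the MLE on an interval need not prevent dominance.

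## Appendix A. The risk identity for $p=2$

We prove (2) and (4). For $n\ge2$, the Wishart density of $S$ on the positive definite matrices is proportional to
$$(\det S)^{(n-3)/2}\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2\}$$
(Muirhead, 1982, Section 3.2). Write $S=l(uu^t+xvv^t)$, where $l=l_1$, $u=(\cos\theta,\sin\theta)^t$, $v=(-\sin\theta,\cos\theta)^t$ and $0\le\theta<\pi$. The Jacobian is $l^2(1-x)$. With $\alpha=u^t\Sigma^{-1}u$ and $\beta=v^t\Sigma^{-1}v$, the density of $(l,x,\theta)$ is therefore
$$f=C\,l^{n-1}x^{(n-3)/2}(1-x)\,e^{-l(\alpha+\beta x)/2}.$$
The functions $\alpha$ and $\beta$ are bounded and bounded away from zero, and $w(1-x)\le2$. Hence the risk of the MLE and all the integrals below converge absolutely.

The function $2xf$ vanishes at $x=0$ and $x=1$, and its derivative in $x$ is $(n-w-l\beta x)f$. For Lipschitz $g$, integration by parts in $x$ gives
$$\mathbb E[l\beta x\,g(x)]=\mathbb E\big[(n-w)g(x)+2xg'(x)\big]. \tag{A.1}$$
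The left-hand side is nonnegative when $g\ge0$, which proves (4).

Next,
$$\operatorname{tr}(\widehat\Sigma\Sigma^{-1})=l(\alpha+\beta x)\psi_1+l\beta x(\psi_2-\psi_1).$$
The form of $f$ shows that, given $(x,\theta)$, the variable $l(\alpha+\beta x)$ is $\chi^2_{2n}$ and so has mean $2n$. Using (A.1) with $g=\psi_2-\psi_1$, we find
$$\mathbb E\big[\operatorname{tr}(\widehat\Sigma\Sigma^{-1})\big]=\mathbb E\big[(n+w)\psi_1+(n-w)\psi_2+2x(\psi_2-\psi_1)'\big].$$
For the MLE this equals $2$. Since $\det\widehat\Sigma/\det\widehat\Sigma^{\rm ml}=n^2\psi_1\psi_2$, Eq. (2) follows. $\square$

## Appendix B. Behavior near a tie

**Proof of Proposition 1.** Let $\mathbf e_j$ be the $j$th coordinate vector. For small $t\ge0$, the point $\tilde{\mathbf l}+t\mathbf e_j$ lies in $D_p$, and $g(t)=\psi_j(\tilde{\mathbf l}+t\mathbf e_j)$ is differentiable with $g(0)>0$. By the mean value theorem, for large integers $r$ there is $t_r\in(0,1/r)$ such that
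$$g'(t_r)=r\,[g(1/r)-g(0)]\longrightarrow g'(0).$$
Along the points $\tilde{\mathbf l}+t_r\mathbf e_j$, every term of (1) has a finite limit except $2(\tilde l_j+t_r)g(t_r)/t_r$, which tends to $+\infty$. This proves the first claim.

For the second, each $\ln\psi_i$ is bounded near $\tilde{\mathbf l}$ by continuity and positivity. Only two terms of $F$ have denominators vanishing at $\tilde{\mathbf l}$, namely $2l_j\psi_j/(l_j-l_{j+1})$ and $2l_{j+1}\psi_{j+1}/(l_{j+1}-l_j)$. Their sum is $2Q$, and all the other terms are bounded near $\tilde{\mathbf l}$. $\square$
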